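\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{\omega}}

\begin{document}

\title{A Short Proof of the Optimal Auction Theorem\\ for Binary Quantized Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath This letter gives a short proof of the theorem of Cao, Brahma and Varshney on selling one object to risk-neutral buyers who send independent one-bit bids, formed with given quantization thresholds. The theorem reduces the seller's problem to choosing the highest of a list of scores, and it specifies the payments. The proof evaluates both bids of a buyer at one value, his threshold. A single chain of two inequalities and one equality then bounds the seller's utility, and the stated payments make the chain tight. No characterization of incentive compatibility, payment identity or duality theorem is needed. Arbitrary tie-breaking and boundary thresholds are covered.
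\end{abstract}

\section{Introduction}
\label{sec:intro}

Optimal auction theory asks how a seller should allocate and price an object when the buyers alone know what it is worth to them. For independent values, Myerson \cite{myerson} showed that the seller should rank the buyers by suitably transformed values, called virtual values. His buyers report real numbers.

When bandwidth is scarce, as in spectrum markets \cite{palguna}, a bid may be limited to a few bits. Optimal auctions under such limits were studied by Blumrosen, Nisan and Segal \cite{bns} and by Kos \cite{kos}. Cao, Brahma and Varshney \cite{cbv} considered risk-neutral buyers with independent one-bit bids and given quantization thresholds. Their main result \cite[Theorem~1]{cbv} shows that the incentive and participation constraints can be removed if each bid is replaced by a score. Their proof first characterizes incentive compatibility through a case analysis, and then uses the resulting payment identity to eliminate the payments from the objective. The theorem can also be derived from the theory of auctions with finitely many types \cite{bp,elkind,mv}, which has proofs by duality \cite{cdw,gh}, or from the textbook method for two types \cite{lm,bd}.

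In this letter, we prove the theorem directly from the definitions. The idea is to look at every outcome through the eyes of a buyer whose value equals his threshold. Two observations about this buyer carry the argument: \textit{a)}~the constraints place the same lower bound on his utility from either bid, and \textit{b)}~the payment rule of \cite{cbv} says precisely that he receives this lower bound. The theorem belongs to \cite{cbv}, and the two constraints that we use are the classical ones. Our contribution is the shorter derivation.

Sections~\ref{sec:model} and~\ref{sec:problem} set up the model and the design problem. Section~\ref{sec:given} states the theorem and compares its proof with earlier ones. Section~\ref{sec:eta} deduces the best threshold for a single buyer with a uniform value, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Auction Model}
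\label{sec:model}

We use the model of \cite{cbv}. A seller values one object at $v_0$ and faces $N$ buyers. All parties are risk neutral. The private value $v_i$ of buyer $i$ has a density on an interval $[a_i,b_i]$, whose endpoints may be infinite. A real threshold $\eta_i\in[a_i,b_i]$ determines his truthful bid,
\begin{equation}\label{eq:bit}
\omega_i=\begin{cases}0, & v_i\le \eta_i,\\ 1, & v_i>\eta_i.\end{cases}
\end{equation}
Let $\lambda_i=\Pr(\omega_i=0)$. Since $v_i$ has a density, $\lambda_i>0$ implies $\eta_i>a_i$, and $\lambda_i<1$ implies $\eta_i<b_i$.

The bids are independent, and $\E$ denotes expectation over the profile $\bw=(\omega_1,\ldots,\omega_N)$. When a buyer $i$ has been fixed and $g$ is a function of the profile, we write $g^l=g(l,\bw_{-i})$ for its value when the bid of $i$ is set to $l\in\{0,1\}$. Independence gives
\begin{equation}\label{eq:indep}
\E\big[g\,\mathbf{1}\{\omega_i=l\}\big]=\Pr(\omega_i=l)\,\E[g^l].
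\end{equation}

\section{Auction Design Problem Formulation}
\label{sec:problem}

An auction $(\mathbf{p},\mathbf{q})$ specifies, at each profile, the payment $p_i(\bw)\in\mathbb{R}$ of buyer $i$ and the probability $q_i(\bw)$ that he wins. For given thresholds, the seller solves
\begin{subequations}\label{eq:design}
\begin{align}
\underset{\mathbf{p},\mathbf{q}}{\text{maximize}}\quad
& \mathcal{U}_0=v_0+\sum_{i=1}^N \E[p_i-v_0q_i] \nonumber\\
\text{subject to}\quad
& \E[vq_i^l-p_i^l]\ge 0, \label{eq:ir}\\
& \E[vq_i^l-p_i^l]\ge \E[vq_i^{1-l}-p_i^{1-l}], \label{eq:ic}\\
& q_i(\bw)\ge 0,\quad \textstyle\sum_{j} q_j(\bw)\le 1. \label{eq:prob}
\end{align}
\end{subequations}
The constraints range over all buyers $i$, all profiles $\bw$ and all real $v\in[a_i,b_i]$, with $l$ the bid that \eqref{eq:bit} assigns to $v$. They have the following meaning.
\begin{itemize}
\item \textit{Individual rationality (IR)} \eqref{eq:ir}: a truthful buyer expects no loss.
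\item \textit{Incentive compatibility (IC)} \eqref{eq:ic}: he expects no gain from flipping his bit.
\item \textit{Probability constraints} \eqref{eq:prob}: the object is sold at most once.
\end{itemize}
An auction that meets all three is called \emph{feasible}.

\section{Optimal Auction Design for Given Quantization Thresholds}
\label{sec:given}

Suppose for now that $a_i$ is finite and $\lambda_i>0$. The \emph{score} of buyer $i$ is
\begin{equation}\label{eq:score}
u_i(\omega_i)=\eta_i-v_0-\frac{\eta_i-a_i}{\lambda_i}\,\mathbf{1}\{\omega_i=0\}.
\end{equation}
These are the scores of \cite{cbv}, namely $u_i(1)=\eta_i-v_0$ and $u_i(0)=[a_i-(1-\lambda_i)\eta_i]/\lambda_i-v_0$. Note that $u_i(1)>u_i(0)$.

Give the seller the score $0$. A \emph{highest-score rule} is an allocation $\mathbf{q}$ that, at every profile, leaves the object with a participant whose score is highest. Ties may be broken in any way, including at random and differently at different profiles.

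\begin{thm}[Cao, Brahma and Varshney]\label{thm:main}
Fix the thresholds, with $a_i$ finite and $\lambda_i>0$ for all $i$. Problem \eqref{eq:design} is equivalent to
\begin{equation}\label{eq:reduced}
\underset{\mathbf{q}}{\text{\upshape maximize}}\;\;
W(\mathbf{q})=\E\Big[\sum_{i=1}^N u_i(\omega_i)q_i(\bw)\Big]
\;\;\text{\upshape s.t. \eqref{eq:prob}},
\end{equation}
with the payments
\begin{equation}\label{eq:pay}
p_i(\bw)=\eta_i q_i(\bw)-(\eta_i-a_i)\,q_i(0,\bw_{-i}).
\end{equation}
More precisely, let $W^*$ be the optimal value of \eqref{eq:reduced}.
\begin{enumerate}
\item[(a)] Every highest-score rule, with the payments \eqref{eq:pay}, is an optimal auction and gives $\mathcal{U}_0=v_0+W^*$. It satisfies IR and IC even for each fixed $\bw_{-i}$.
\item[(b)] A feasible auction is optimal if and only if $\mathbf{q}$ solves \eqref{eq:reduced} and \eqref{eq:pay} holds in expectation over $\bw_{-i}$, for every buyer $i$ and every bid $\omega_i$ of positive probability.
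\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Problem \eqref{eq:reduced} separates across profiles. Its solutions are therefore the highest-score rules, up to changes at profiles of probability zero. There are no such profiles unless some $\lambda_i=1$.\footnote{If there are, the rule must be followed at those profiles too, since a false bid can reach them. For $N=1$, $\eta_1=b_1$ and $a_1>v_0$, the allocation $q_1(0)=1$, $q_1(1)=0$ solves \eqref{eq:reduced}, but it violates IC under \eqref{eq:pay}.} With deterministic tie-breaking, the optimal auction runs as follows.
\begin{itemize}
\item The highest score wins. In particular, there is no sale if all the buyers' scores are negative.
\item A winning buyer $i$ pays $a_i$ if the bid $0$ would have sufficed to win, and $\eta_i$ otherwise. The others pay nothing.
\end{itemize}

The two assumptions of the theorem serve only to make its formulas meaningful, and they can be removed.

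\begin{rem}\label{rem:boundary}
For each buyer with $\lambda_i=0$ or $a_i=-\infty$, set $u_i(0)=-\infty$, use the convention $0\cdot\infty=0$, and read \eqref{eq:pay} as $p_i=\eta_iq_i$. Then Theorem~\ref{thm:main} holds for all real thresholds $\eta_i\in[a_i,b_i]$.
\end{rem}
\begin{proof}
See Appendix~\ref{app:boundary}.
\end{proof}

\subsection{Comparison with Earlier Proofs}

The proof in \cite{cbv} rests on a lemma that characterizes IC, with three cases for the sign of $\E[q_i^1-q_i^0]$. It then substitutes the expected payments into $\mathcal{U}_0$ and regroups the terms. Appendix~\ref{app:main} has neither step.

The numbers $u_i+v_0$ are the discrete virtual values \cite{bp,elkind} of a buyer whose value is $a_i$ with probability $\lambda_i$ and $\eta_i$ otherwise. One can thus round the values down, apply the finite-type theory, and check the constraints for the original values afterwards. This route needs a proof of that more general theory, such as the Lagrangian flows of \cite{cdw} or the chain of dual linear programs of \cite{gh}.

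The shortest earlier route that we know, and the closest to ours, is the two-type method of \cite[Ch.~2]{lm} and \cite[Ch.~7]{bd}. It keeps IR for the low type and IC for the high type, shows that both bind, solves for the two payments, substitutes them into the objective, collects the coefficients of the allocation, and finally checks the omitted constraints. From it we take the choice of the two constraints, the idea of working with information rents, and the final check by monotonicity. In the language of duality, our bound is the usual one, with weights $1$ and $1-\lambda_i$ on these constraints.

The difference is that the textbook method measures the rent of each type at its own value, whereas we measure both at $\eta_i$. The two constraints then become consecutive links of one chain. Its last term is the correction term in \eqref{eq:score}, and \eqref{eq:pay} is its equality case. The steps of binding, solving, substituting and collecting are all replaced by this chain.

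Neither link can be spared. Take $N=1$, $v_0=0$, a value uniform on $[1,3]$ and $\eta_1=2$, so that the optimum is $1$. Let $0<\varepsilon<1$.
\begin{itemize}
\item If IR is waived for $v\in[1,1+\varepsilon)$, then selling at the price $1+\varepsilon$ after either bid earns $1+\varepsilon$.
\item If IC is waived for $v\in(2,2+\varepsilon)$, then $(q_1,p_1)=(\frac12,\frac12)$ after the bid $0$ and $(1,\frac{3+\varepsilon}{2})$ after the bid $1$ meets all the remaining constraints and earns $1+\varepsilon/4$.
\end{itemize}
Any proof must therefore use IR near $a_i$ and IC just above $\eta_i$. Our upper bound uses each once, and no other IR or IC constraint.

\section{Optimal Quantization Thresholds}
\label{sec:eta}

The best threshold for a single buyer with a uniform value was found in \cite[Lemma~2]{cbv} from a table of fourteen cases. It also follows from one formula. We omit the buyer's index.

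\begin{cor}\label{cor:one}
Let $N=1$, with the value uniform on a bounded interval $[a,b]$, $a<b$. At the threshold $\eta$,
\begin{equation}\label{eq:one}
W^*=\max\Big\{0,\; a-v_0,\; \frac{(b-\eta)(\eta-v_0)}{b-a}\Big\}.
\end{equation}
If $v_0>b$, this is $0$ for all $\eta$. If $(b+v_0)/2\le a$, it is $a-v_0$ for all $\eta$. Otherwise $\eta=(b+v_0)/2$ is optimal, and it gives $W^*=(b-v_0)^2/(4(b-a))$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We reproved the optimal auction theorem of \cite{cbv} for independent one-bit bids and given thresholds. Once both bids are evaluated at the threshold, one chain of inequalities yields the scores, the payments and the bound on the seller's utility. We did not address the choice of thresholds for several buyers.

\begin{thebibliography}{12}

\bibitem{myerson}
R.~B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, no.~1, pp.~58--73, 1981.

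\bibitem{palguna}
D.~Palguna, D.~J. Love, and I.~Pollak, ``Secondary spectrum auctions for markets with communication constraints,'' arXiv:1412.7250, 2014.

\bibitem{bns}
L.~Blumrosen, N.~Nisan, and I.~Segal, ``Auctions with severely bounded communication,'' \emph{Journal of Artificial Intelligence Research}, vol.~28, pp.~233--266, 2007.

\bibitem{kos}
N.~Kos, ``Communication and efficiency in auctions,'' \emph{Games and Economic Behavior}, vol.~75, no.~1, pp.~233--249, 2012.

\bibitem{cbv}
N.~Cao, S.~Brahma, and P.~K. Varshney, ``Optimal auction design with quantized bids,'' arXiv:1509.08496, 2015; \emph{IEEE Signal Processing Letters}, 2016. Statement numbers refer to the arXiv version.

\bibitem{bp}
D.~Bergemann and M.~Pesendorfer, ``Information structures in optimal auctions,'' \emph{Journal of Economic Theory}, vol.~137, no.~1, pp.~580--609, 2007.

\bibitem{elkind}
E.~Elkind, ``Designing and learning optimal finite support auctions,'' in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2007, pp.~736--745.

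\bibitem{mv}
A.~Malakhov and R.~V. Vohra, ``Single and multi-dimensional optimal auctions: A network approach,'' discussion paper, Northwestern University, 2004.

\bibitem{cdw}
Y.~Cai, N.~R. Devanur, and S.~M. Weinberg, ``A duality-based unified approach to Bayesian mechanism design,'' in \emph{Proc. ACM Symposium on Theory of Computing}, 2016; arXiv:1812.01577.

\bibitem{gh}
Y.~Giannakopoulos and J.~Hahn, ``Discrete single-parameter optimal auction design,'' arXiv:2406.08125, 2024.

\bibitem{lm}
J.-J. Laffont and D.~Martimort, \emph{The Theory of Incentives: The Principal-Agent Model}. Princeton University Press, 2002.

\bibitem{bd}
P.~Bolton and M.~Dewatripont, \emph{Contract Theory}. MIT Press, 2005.

\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Fix a buyer $i$ and drop the index from $p,q,u,a,\eta,\lambda$.

\emph{Upper bound.} Every feasible auction satisfies
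\begin{equation}\label{eq:chain}
\begin{aligned}
\E[\eta q-p]\;&\ge\;\E[\eta q^0-p^0]\\
&\ge\;(\eta-a)\,\E[q^0]\;=\;\E[(\eta-v_0-u)\,q].
\end{aligned}
\end{equation}
The first inequality is trivial if $\lambda=1$. Otherwise, by \eqref{eq:indep}, it is IC with $v\downarrow\eta$, multiplied by $1-\lambda$. The second is IR at $v=a$. The equality is \eqref{eq:score} with \eqref{eq:indep}. The two ends of \eqref{eq:chain} say that $\E[p-v_0q]\le\E[uq]$, and summing over the buyers gives
\[
\mathcal{U}_0\le v_0+W(\mathbf{q})\le v_0+W^*.
\]

\emph{Attainment.} Take a highest-score rule with the payments \eqref{eq:pay}. Then $\eta q-p=(\eta-a)q^0$ for both bids, so \eqref{eq:chain} holds with equality and $\mathcal{U}_0=v_0+W^*$.

To see that this auction is feasible, fix $\bw_{-i}$. If $q^0>0$, then no other participant scores above $u(0)$, so the larger score $u(1)$ wins outright and $q^1=1$. Hence $q^1\ge q^0$ in all cases. At the value $v$, the bid $0$ earns $(v-a)q^0\ge0$, and switching to the bid $1$ adds $(v-\eta)(q^1-q^0)$. This gives IC, and with it IR, and proves (a).

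Consequently, a feasible auction is optimal exactly when $W(\mathbf{q})=W^*$ and \eqref{eq:chain} is tight for every buyer. Tightness means that $\E[\eta q^l-p^l]=(\eta-a)\E[q^0]$ for each bid $l$ of positive probability, which is \eqref{eq:pay} in expectation. This proves (b).\hfill$\square$

\section{Proof of Remark \ref{rem:boundary}}
\label{app:boundary}

Consider a buyer with $\lambda=0$ or $a=-\infty$. In a feasible auction, the event $\{\omega_i=0,\ q>0\}$ has probability zero. This is clear if $\lambda=0$, and if $a=-\infty$, then IR with $v\to-\infty$ forces $\E[q^0]=0$. Using IR at $v=\eta$ for the second step, we can thus replace \eqref{eq:chain} by
\[
\E[\eta q-p]\ge\E[\eta q^0-p^0]\ge 0=\E[(\eta-v_0-u)\,q].
\]
This chain is tight exactly when $\E[\eta q^l-p^l]=0$ for each bid $l$ of positive probability, as it is when $p=\eta q$. A highest-score rule has $q^0\equiv0$. The bids $0$ and $1$ then earn $0$ and $(v-\eta)q^1$, which gives IC and IR. The rest of Appendix~\ref{app:main} is unchanged.\hfill$\square$

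\section{Proof of Corollary \ref{cor:one}}
\label{app:one}

Since $u(0)<u(1)$, some solution of \eqref{eq:reduced} sells after neither bid, after both bids, or after the bid $1$ only. These three rules give $W=0$, $W=\E[u]=a-v_0$ and $W=(1-\lambda)(\eta-v_0)$, where $1-\lambda=(b-\eta)/(b-a)$. This is \eqref{eq:one}. Its last entry is a concave parabola in $\eta$ with vertex at $(b+v_0)/2$, and it equals the other two entries at $\eta=b$ and $\eta=a$. The three cases of the corollary are those in which the vertex lies above $b$, at or below $a$, or in $(a,b]$.\hfill$\square$

\end{document}
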